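\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\symm}{{\mbox{\bf S}}}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\Card}{\mathop{\bf Card}}
\newcommand{\OPT}{\mathop{\rm OPT}}
\newcommand{\gap}{\mathop{\rm gap}}
\newcommand{\E}{{\bf E}}
\newcommand{\pE}{\widetilde{\bf E}}
\newcommand{\op}{{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of semidefinite programming formulations for sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely a semidefinite program can bound the largest variance explained by $k$ out of $n$ variables, in the worst case over covariance matrices. The direct relaxation of d'Aspremont, El Ghaoui, Jordan and Lanckriet overestimates this variance by a factor $\min\{\sqrt k,n/k\}$, up to a logarithm, which peaks at $n^{1/3}$ for $k=n^{2/3}$. We show that every relaxation of size $r$ whose feasible set does not depend on the covariance matrix loses a factor of order at least $\min\{\sqrt k,n^{1/4},n/k\}/\log^3(nr)$. For each $\epsilon>0$, an explicit relaxation of polynomial size attains this bound within $O(n^\epsilon)$ when $k\le n^{1/2}$ or $k\ge n^{2/3}$. In particular, the best exponent at $k=n^{2/3}$ is exactly $1/4$. Between these two ranges our bounds do not match, but the same relaxation has gap $O(n^{5/19+\epsilon})$ for all $k$.
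\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{LIMITS OF SEMIDEFINITE FORMULATIONS FOR SPARSE PCA}{LIMITS OF SEMIDEFINITE FORMULATIONS FOR SPARSE PCA}

\section{Introduction}
Principal component analysis (PCA) summarizes a data set by its directions of largest variance. These directions typically involve every variable, which makes them hard to interpret. \emph{Sparse PCA} asks instead for the best direction with at most $k$ nonzero loadings. This problem is NP-hard, and a standard approach is the semidefinite program (SDP) of d'Aspremont, El Ghaoui, Jordan and Lanckriet \cite{dEJL}, which we call the \emph{direct relaxation}. Its value is an upper bound on the variance explained by any sparse direction. One would like to know how much better such a bound can become if we are free to choose the SDP.

Several results describe the worst case. Chan, Papailiopoulos and Rubinstein \cite{CPR} gave an algorithm with ratio $\min\{\sqrt k,n/k\}\le n^{1/3}$, and proved a gap of $\exp\exp(\Omega(\sqrt{\log\log n}))$ for the direct relaxation. They asked whether the exponent $1/3$ can be lowered, as it was for the densest subgraph problem \cite{BCCFV}. We know of no published improvement. Other relaxations, with bounds on their gaps, appear in \cite{LX,CL}. On random inputs, Krauthgamer, Nadler and Vilenchik \cite{KNV} found limits to the direct relaxation. For the sum-of-squares hierarchy on such inputs, lower bounds are given in \cite{MaW,HKPRSS,PR} and certificates in \cite{dKNS}. Superpolynomial lower bounds on the size of \emph{arbitrary} SDPs for explicit problems began with Lee, Raghavendra and Steurer \cite{LRS}, and have recently been strengthened for constraint satisfaction and for matching \cite{KL,OAI}.

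In this paper, we compare the direct relaxation with all SDP relaxations of polynomial size whose feasible set depends only on $n$ and $k$. Writing $k=n^\kappa$, we obtain the following exponents of $n$ for the worst-case gap over positive semidefinite inputs. The last column holds up to an arbitrarily small $\epsilon>0$.
\begin{center}
\small
\begin{tabular}{c|c|c|c}
$\kappa$ & direct relaxation & lower bound, all SDPs & attained here\\
\hline
$[0,1/2]$ & $\kappa/2$ & $\kappa/2$ & $\kappa/2$\\
$[1/2,2/3]$ & $\kappa/2$ & $1/4$ & $\min\{1/5+\kappa/10,\ 1/2-3\kappa/8\}$\\
$[2/3,3/4]$ & $1-\kappa$ & $1/4$ & $1/4$\\
$[3/4,1]$ & $1-\kappa$ & $1-\kappa$ & $1-\kappa$
\end{tabular}
\end{center}
Thus the direct relaxation has the best possible exponent if and only if $\kappa\le1/2$ or $\kappa\ge3/4$. At its worst point, $\kappa=2/3$, the exponent can be lowered from $1/3$ to $1/4$ and no further. We do not determine the best exponent for $1/2<\kappa<2/3$. There it lies between $1/4$ and $5/19=1/4+1/76$.

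The main new step is the upper bound. It runs a power iteration on the fourth moments of the variables, inside the relaxation, and uses the absence of a good sparse vector to truncate the tensors that appear at each step.

Section \ref{s:relax} defines the relaxations and states the results. Section \ref{s:decomp} describes the truncation, and section \ref{s:upper} derives the upper bounds from it. Section \ref{s:lower} proves the lower bound and can be read independently.

\subsection*{Notation}
Throughout, $n\ge2$, $1\le k\le n$ and $[n]=\{1,\ldots,n\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\symm^n$ for the symmetric matrices of size $n$, $\succeq$ for the semidefinite order and $\circ$ for the entrywise product. The Euclidean norm of a vector or tensor is $\|\cdot\|$, while $\|\cdot\|_F$ and $\|\cdot\|_\op$ are the Frobenius and operator norms. A multi-index $i\in[n]^F$ denotes a product, so that $x_i=\prod_{l\in F}x_{i_l}$ for scalars and $v_i=\bigotimes_{l\in F}v_{i_l}$ for vectors. Tensor factors are reordered when needed.

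\section{Semidefinite Relaxations}\label{s:relax}
In this section, we define the gap of a relaxation, estimate it for the direct relaxation, and state our two theorems.

\subsection{Relaxation Gaps}
Let ${\cal X}$ be the set of unit vectors $x\in\reals^n$ with at most $k$ nonzero entries. For a covariance matrix $A\succeq0$, put
\[
\OPT(A)=\max_{x\in{\cal X}}\ x^TAx .
\]
A \emph{semidefinite relaxation of size $r$} is a set
\[
K=\{\pi(Z):\ Z\in{\cal L},\ Z\succeq0\}\subseteq\symm^n
\]
that contains $xx^T$ for all $x\in{\cal X}$. Here ${\cal L}$ is an affine subspace of $\symm^r$ and $\pi$ is an affine map. Both may depend on $n$ and $k$ in any way, but not on $A$. Linear inequalities count as diagonal blocks. The \emph{gap} of $K$ is
\[
\gap(K)=\sup_{A\succeq0,\ A\ne0}\ \ \sup_{X\in K}\ \frac{\Tr(AX)}{\OPT(A)}\ \ge1 .
\]
Our lower bound is expressed through the quantity
\[
\mu=\mu(n,k)=\min\{\sqrt k,\ n^{1/4},\ n/k\}.
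\]

\begin{theorem}\label{t:lower}
Every semidefinite relaxation $K$ of size $r$ satisfies
\[
\gap(K)\ge c\,\mu(n,k)/\log^3(nr).
\]
\end{theorem}

A gap of at most $\mu n^{-\epsilon}$ therefore requires $nr\ge\exp(cn^{\epsilon/3})$.

\subsection{The Direct Relaxation}\label{ss:direct}
The relaxation of \cite{dEJL} has size $O(n^2)$ and feasible set
\[
K_{\rm dir}=\Big\{X\succeq0:\ \Tr X=1,\ \sum_{i,j}|X_{ij}|\le k\Big\}.
\]
In all upper bounds we scale $A$ so that $\OPT(A)=1$, and we write $A_{ij}=\ip{v_i}{v_j}$ with $v_i\in\reals^n$. The scaling gives
\begin{equation}\label{e:bessel}
\sum_{i\in S}v_iv_i^T\preceq I\qquad\mbox{whenever }|S|\le k .
\end{equation}
In particular $\|v_i\|\le1$. Splitting $[n]$ into $\lceil n/k\rceil$ blocks, we get
\begin{equation}\label{e:norms}
\|A\|_\op\le 2n/k,\qquad \|A\|_F^2\le\|A\|_\op\Tr A\le 2n^2/k .
\end{equation}
Call an entry \emph{large} if $|A_{ij}|>k^{-1/2}$, and \emph{small} otherwise. By (\ref{e:bessel}), the squares of any $k$ entries in a row sum to at most one. Hence
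\begin{equation}\label{e:rows}
\mbox{each row has fewer than $k$ large entries, whose squares sum to at most $1$.}
\end{equation}

The next estimate is elementary and is included for comparison. Its upper bound parallels \cite{CPR}, and its lower bound uses a rescaled sample covariance as a feasible point, as in \cite{KNV}.

\begin{proposition}\label{p:direct}
We have
\[
c\min\{\sqrt k,n/k\}/\log n\le\gap(K_{\rm dir})\le2\min\{\sqrt k,n/k\}.
\]
\end{proposition}

\begin{proof}
Let $X\in K_{\rm dir}$. The small entries of $A$ contribute at most $\sqrt k$ to $\Tr(AX)$. By (\ref{e:rows}), the large entries form a symmetric matrix with absolute row sums at most $\sqrt k$, so they also contribute at most $\sqrt k$. The bound $2n/k$ follows from (\ref{e:norms}).

For the lower bound we may assume $k\ge2$. Take $A=V^TV$, where $V$ is $k\times n$ with independent uniform entries $\pm k^{-1/2}$. The norm bound for subgaussian matrices \cite{Ver} and a union bound over supports give a realization with $\OPT(A)\le C\log n$. This matrix has unit diagonal and rank at most $k$, so $\|A\|_F^2\ge n^2/k$. Let $t=\min\{1,(k-1)/\|A\|_F\}$ and $X=((1-t)I+tA)/n$. Then $\sum|X_{ij}|\le1+t\|A\|_F\le k$, so $X\in K_{\rm dir}$. Finally, $\Tr(AX)\ge t\|A\|_F^2/n\ge\min\{n/k,(k-1)/\sqrt k\}$.
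\end{proof}

\subsection{A Lifted Relaxation}
We use the standard moment hierarchy \cite{Las,Par}. A vector $x\in{\cal X}$ and the indicator $w$ of a $k$-set containing its support satisfy
\begin{equation}\label{e:cons}
w_i^2-w_i=0,\qquad w_ix_i-x_i=0,\qquad \sum_iw_i-k=0,\qquad \|x\|^2-1=0 .
\end{equation}
A \emph{moment functional of level $d$} is a linear functional $\pE$ on polynomials of degree at most $2d$ in $(x,w)$ such that $\pE1=1$, $\pE p^2\ge0$ and $\pE pq=0$. Here $q$ is any left-hand side in (\ref{e:cons}), and $p$ is any polynomial for which the expression is defined. The matrices $\pE xx^T$ form a semidefinite relaxation $K_d$ of size at most $(2n+1)^d$.

\begin{theorem}\label{t:upper}
For every $\epsilon>0$ there is a level $d$, depending only on $\epsilon$, such that for all $n$ and $k$,
\[
\gap(K_d)\le Cn^\epsilon\cdot\left\{\begin{array}{ll}
\sqrt k & \mbox{if } k\le n^{1/2},\\[2pt]
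\min\{n^{1/5}k^{1/10},\ n^{1/2}k^{-3/8}\} & \mbox{if } n^{1/2}\le k\le n^{2/3},\\[2pt]
\min\{n^{1/4},\ n/k\} & \mbox{if } k\ge n^{2/3}.
\end{array}\right.
\]
In particular, $\gap(K_d)\le Cn^{5/19+\epsilon}$ for all $k$.
\end{theorem}

The first and third bounds equal $Cn^\epsilon\mu(n,k)$. The second is largest at $k=n^{12/19}$.

\section{Sparse Decomposition of Moments}\label{s:decomp}
In this section, we show that (\ref{e:bessel}) controls the moment tensors of any feasible point of the lifted relaxation. Put
\[
y=\sum_ix_iv_i,\qquad\mbox{so that}\quad x^TAx=\|y\|^2 .
\]
Let $\Lambda_d$ be the maximum of $\pE\|y\|^2$ at level $d$. It is nonincreasing in $d$, and $1\le\Lambda_d\le\|A\|_\op\le n$.

Fix a level $d_0$, write $\Lambda=\Lambda_{d_0}$, and let $\pE$ have a higher level $d$. Each statement below holds once $d$ exceeds a threshold depending only on $d_0$ and on the degrees of the polynomials involved. These thresholds never depend on $n$, $k$ or $A$.

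\subsection{Moment Inequalities}
Positivity of $\pE$ gives the Cauchy--Schwarz inequality for vectors of polynomials. For every sum of squares $s$, we also have
\begin{equation}\label{e:reweight}
\pE\,\|y\|^2s\le\Lambda\,\pE s .
\end{equation}
Indeed, if $\pE s>0$, then $p\mapsto\pE ps/\pE s$ is a moment functional of level $d_0$; this is reweighting, as in \cite{BKS}. If $\pE s=0$, then $\pE\|y\|^2s\le\|A\|_\op\pE\|x\|^2s=0$.

Let $Y=y^{\otimes a}$, let $N$ be a symmetric matrix of polynomials, and let $q\ge2$ be a power of two. Repeated Cauchy--Schwarz inequalities and (\ref{e:reweight}) give
\begin{equation}\label{e:power}
|\pE\,Y^TNY|\ \le\ \Lambda^{a(1-1/q)}\big(\pE\,Y^TN^qY\big)^{1/q}\ \le\ \Lambda^a\big(\pE\Tr N^q\big)^{1/q}.
\end{equation}
The last step uses Lagrange's identity, by which $\|Y\|^2\|N^{q/2}\|_F^2-\|N^{q/2}Y\|^2$ is a sum of squares.

The $\ell_1$ constraint of \cite{dEJL} extends to higher moments:
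\begin{equation}\label{e:l1}
\sum_{i\in[n]^a}\big\|\pE\,x_i\,x^{\otimes b}\big\|\le k^{a/2}\qquad(a,b\ge0).
\end{equation}
To see this, take a unit tensor $\xi$ and write
\[
\pE\,x_i\ip{\xi}{x^{\otimes b}}=\pE\,w_ix_i\ip{\xi}{x^{\otimes b}}\le(\pE w_i^2)^{1/2}(\pE x_i^2)^{1/2}.
\]
Then sum over $i$, using $\sum_i\pE w_i^2=k^a$ and $\sum_i\pE x_i^2=1$. The case $a=2$, $b=0$ shows that $K_d\subseteq K_{\rm dir}$ for large enough $d$.

\subsection{Truncation}
For a unit vector $\phi$, the sequence $(\ip{v_i}{\phi})_i$ is the sum of a vector of norm at most one and a vector with entries at most $k^{-1/2}$ in magnitude. We need a version of this for tensors.

\begin{lemma}\label{l:trunc}
Let ${\cal H}$ be a Euclidean space and $\phi\in(\reals^n)^{\otimes s}\otimes{\cal H}$. For $i\in[n]^s$, let $\psi(i)\in{\cal H}$ be the contraction of $\phi$ with $v_i$. Then $\psi=\sum_{F\subseteq[s]}\psi_F$, where, with $G=[s]\setminus F$,
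\begin{equation}\label{e:trunc}
\sum_{j\in[n]^G}\|\psi_F(i,j)\|^2\le k^{-|F|}\|\phi\|^2\qquad\mbox{for every }i\in[n]^F .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $s$, the case $s=0$ being trivial. For $t\in[n]$, let $\phi_t$ be the contraction of the first factor of $\phi$ with $v_t$. Let $S$ index the $k$ largest norms $\|\phi_t\|$. By (\ref{e:bessel}), $\sum_{t\in S}\|\phi_t\|^2\le\|\phi\|^2$, and so $\|\phi_t\|^2\le\|\phi\|^2/k$ for $t\notin S$.

Decompose each $\phi_t$ by induction, into pieces indexed by $F'\subseteq\{2,\ldots,s\}$. The pieces with $t\in S$ form $\psi_{F'}$, and those with $t\notin S$ form $\psi_{F'\cup\{1\}}$. The two bounds on $\phi_t$ give (\ref{e:trunc}) in the two cases.
\end{proof}

\begin{lemma}\label{l:cap}
For every $L$, we have $\|\pE\,y^{\otimes L}\|\le2^L$.
\end{lemma}

\begin{proof}
For a unit tensor $\phi$, we have $\ip{\phi}{y^{\otimes L}}=\sum_F\ip{\psi_F}{x^{\otimes L}}$. By (\ref{e:trunc}) and (\ref{e:l1}), each of these $2^L$ terms has value at most one under $\pE$.
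\end{proof}

\section{Power Iteration}\label{s:upper}
In this section, we prove Theorem \ref{t:upper}. Consider the symmetric matrix of polynomials
\[
M=\sum_i\ip{v_i}{y}^2\,v_iv_i^T .
\]
Let $\lambda=\pE\|y\|^2$ and $z_i=\ip{v_i}{y}$. Two applications of Cauchy--Schwarz give
\[
\lambda=\pE\sum_ix_iw_iz_i\le\Big(\pE\sum_iw_iz_i^2\Big)^{1/2}\le\Big(k\,\pE\sum_iz_i^4\Big)^{1/4},
\]
that is,
\begin{equation}\label{e:signal}
\pE\,y^TMy\ge\lambda^4/k .
\end{equation}
So if $\lambda$ is large, the iterates $M^jy$ must grow quickly. We bound this growth in two ways.

\subsection{Growth of the Iterates}
Put $\omega=1+n/k^{3/2}$, which is at most $2$ when $k\ge n^{2/3}$. We need two estimates:
\begin{equation}\label{e:two}
\|A\circ A\circ A\|_\op\le\omega,\qquad
\Big\|\sum_{i,j}|A_{ij}|\,v_iv_i^T\otimes v_jv_j^T\Big\|_\op\le\frac{4n\omega}{k}.
\end{equation}
The first follows from (\ref{e:rows}) by bounding row sums. For the second, fix $i$ and separate large and small entries to get $\sum_j|A_{ij}|v_jv_j^T\preceq(1+\|A\|_\op/\sqrt k)I\preceq2\omega I$. Then sum over $i$ using (\ref{e:norms}).

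\begin{lemma}\label{l:growth}
Let $B=2\Lambda\sqrt{n\omega}/k+4\sqrt\omega$. For all integers $j_1,\ldots,j_L\ge0$,
\begin{equation}\label{e:growth}
\big\|\pE\,(M^{j_1}y)\otimes\cdots\otimes(M^{j_L}y)\big\|\le n\,2^L B^{j_1+\cdots+j_L}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $\max_lj_l$, for all $L$ at once. Lemma \ref{l:cap} is the base case. Order the factors so that $j_l\ge1$ exactly for $l\le s$. Put $f_l=M^{j_l-1}y$ for $l\le s$, and $e=\sum_lj_l-s$. Then
\[
M^{j_l}y=\sum_iv_i\,\ip{v_i}{y}^2\ip{v_i}{f_l}.
\]
Pair the tensor in (\ref{e:growth}) with a unit tensor $\phi$, and apply Lemma \ref{l:trunc} with ${\cal H}=(\reals^n)^{\otimes(L-s)}$. This splits the pairing into $2^s$ terms $\tau_F$.

Fix $F$, let $G=[s]\setminus F$, and define, for $i\in[n]^F$,
\[
\chi_i=\sum_{j\in[n]^G}v_j^{\otimes3}\otimes\psi_F(i,j).
\]
The vectors $v_j^{\otimes3}$ have Gram matrix $(A\circ A\circ A)^{\otimes|G|}$, so $\|\chi_i\|^2\le\omega^{|G|}k^{-|F|}$. Set
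\[
Y=y^{\otimes|F|},\qquad
Z=\bigotimes_{l\in F}f_l\ \otimes\ \bigotimes_{l\in G}(f_l\otimes y\otimes y)\ \otimes\ y^{\otimes(L-s)}.
\]
Then $\tau_F=\pE\,Y^TNY$, where
\[
N=\sum_{i\in[n]^F}\ip{v_i\otimes\chi_i}{Z}\,v_iv_i^T=\sum_\sigma Z_\sigma W_\sigma .
\]
Here $\sigma$ runs over the coordinates of $Z$, and the $W_\sigma$ are constant symmetric matrices of size $n^{|F|}$. They satisfy
\[
{\cal W}:=\sum_\sigma W_\sigma\otimes W_\sigma
=\sum_{i,i'\in[n]^F}\ip{v_i}{v_{i'}}\ip{\chi_i}{\chi_{i'}}\ v_iv_i^T\otimes v_{i'}v_{i'}^T .
\]
Each matrix $v_iv_i^T\otimes v_{i'}v_{i'}^T$ is positive semidefinite. Hence $\pm{\cal W}$ is dominated by $\max_i\|\chi_i\|^2$ times the $|F|$th tensor power of the second matrix in (\ref{e:two}). This gives
\begin{equation}\label{e:W}
\|{\cal W}\|_\op\le\omega^{|G|}\,(4n\omega/k^2)^{|F|}.
\end{equation}

Let $q\ge L+1$ be a power of two. We have $\Tr N^q=\ip{\Phi}{Z^{\otimes q}}$, where $\Phi$ has entries $\Tr(W_{\sigma_1}\cdots W_{\sigma_q})$. Therefore
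\[
\|\Phi\|^2=\Tr{\cal W}^q\le n^{2|F|}\|{\cal W}\|_\op^q .
\]
The tensor $Z^{\otimes q}$ has $q(L+2|G|)$ factors, all covered by the induction hypothesis, so
\[
\|\pE Z^{\otimes q}\|\le n\,\big(2^{L+2|G|}B^e\big)^q .
\]
Now (\ref{e:power}) and (\ref{e:W}) yield
\[
|\tau_F|\le\Lambda^{|F|}\,n^{(1+|F|)/q}\,\|{\cal W}\|_\op^{1/2}\,2^{L+2|G|}B^e
\le n2^LB^e\Big(\frac{2\Lambda\sqrt{n\omega}}{k}\Big)^{|F|}(4\sqrt\omega)^{|G|}.
\]
Summing over $F$ gives $n2^LB^{e+s}$.
\end{proof}

The quantity $\|{\cal W}\|_\op^{1/2}$ is the operator Hilbert space norm of Pisier \cite{Pis}. What matters in (\ref{e:growth}) is that the factor $n$ is paid only once, however many times $M$ is applied.

Let $J\ge2$ be a power of two. By Lemma \ref{l:growth},
\[
\pE\,y^TM^Jy\le\sqrt n\,\|\pE\,y\otimes M^Jy\|\le4n^{3/2}B^J.
\]
The first inequality in (\ref{e:power}) and $\Lambda\ge1$ then give
\begin{equation}\label{e:root}
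\pE\,y^TMy\le2n^{2/J}\Lambda B .
\end{equation}
Comparing with (\ref{e:signal}), we obtain
\begin{equation}\label{e:first}
\lambda^4\le Cn^{2/J}\sqrt\omega\,\big(\Lambda^2\sqrt n+\Lambda k\big).
\end{equation}

\subsection{Removing Large Eigenvalues}
When $k$ is close to $\sqrt n$, the factor $\omega$ is costly and a variant does better. Let
\[
{\cal T}=\sum_i(v_i\otimes v_i)(v_i\otimes v_i)^T,
\]
and let $\Pi$ be its spectral projector for the eigenvalues at most $2$. Put $h_i=\Pi(v_i\otimes v_i)$ and ${\cal T}'=\Pi{\cal T}=\sum_i(v_i\otimes v_i)h_i^T$. The Gram matrix $H$ of the $h_i$ has the same nonzero eigenvalues as ${\cal T}'$, so $H\preceq2I$. By the Schur product theorem, also $A\circ H\preceq2I$.

The nonzero eigenvalues of ${\cal T}$ are those of $A\circ A$. By (\ref{e:rows}), $A\circ A$ is the sum of a symmetric matrix of operator norm at most one and a symmetric matrix $R$ with $\|R\|_F\le n/k$. By Weyl's inequality, an eigenvalue of $A\circ A$ above $2$ is at most twice the corresponding eigenvalue of $R$. Hence $\|{\cal T}-{\cal T}'\|_F\le2n/k$.

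Define a symmetric matrix of polynomials $M'$ by $g^TM'f=(g\otimes y)^T{\cal T}'(f\otimes y)$. Then
\[
M'f=\sum_iv_i\,\ip{v_i}{y}\ip{h_i}{f\otimes y}.
\]
Since $y^T(M-M')y=\ip{{\cal T}-{\cal T}'}{y^{\otimes4}}$, Lemma \ref{l:cap} and (\ref{e:signal}) give
\begin{equation}\label{e:signal2}
\pE\,y^TM'y\ge(\lambda^4-32n)/k .
\end{equation}

\begin{lemma}\label{l:growth2}
Inequality {\rm(\ref{e:growth})} also holds with $M$ replaced by $M'$ and $B$ by $B'=4\sqrt{\Lambda n}\,k^{-3/4}+6$.
\end{lemma}

\begin{proof}
We use the same induction, with $s,f_l,e,\psi_F,\tau_F$ and $Y$ defined as before. This time, set
\[
\chi_i=\sum_{j\in[n]^G}v_j\otimes h_j\otimes\psi_F(i,j),\qquad
W=\sum_{i\in[n]^F}v_i\,(h_i\otimes\chi_i)^T,
\]
\[
Z=\bigotimes_{l\in F}(f_l\otimes y)\ \otimes\ \bigotimes_{l\in G}(y\otimes f_l\otimes y)\ \otimes\ y^{\otimes(L-s)},
\]
so that $\tau_F=\pE\,Y^TWZ$. From $A\circ H\preceq2I$ we get $\|\chi_i\|^2\le2^{|G|}k^{-|F|}$. From $H\preceq2I$ and the Schur product theorem, the Gram matrix of the $h_i\otimes\chi_i$ is at most $2^sk^{-|F|}I$. Thus $WW^T\preceq2^sk^{-|F|}\sum_{i\in[n]^F}v_iv_i^T$, and
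\[
\|W^TW\|_F\le2^s(\|A\|_F/k)^{|F|}.
\]
The tensor $Z$ has $L+|F|+2|G|$ factors. Cauchy--Schwarz, (\ref{e:reweight}) and the induction hypothesis give
\begin{align*}
|\tau_F|&\le\Lambda^{|F|/2}\big(\|W^TW\|_F\,\|\pE Z\otimes Z\|\big)^{1/2}\\
&\le\sqrt n\,2^L(B')^e\,\big(8\Lambda\|A\|_F/k\big)^{|F|/2}(4\sqrt2)^{|G|}.
\end{align*}
It remains to sum over $F$ and use (\ref{e:norms}).
\end{proof}

So (\ref{e:root}) holds for $M'$ and $B'$. Together with (\ref{e:signal2}), this gives
\begin{equation}\label{e:second}
\lambda^4\le32n+Cn^{2/J}\big(\Lambda^{3/2}n^{1/2}k^{1/4}+\Lambda k\big).
\end{equation}

\subsection{Choosing the Level}
We now complete the proof of Theorem \ref{t:upper}. Since $K_d\subseteq K_{\rm dir}$, Proposition \ref{p:direct} covers $k\le n^{1/2}$ and $k\ge n^{3/4}$. Assume then that $n^{1/2}\le k\le n^{3/4}$.

Take a power of two $J\ge\max\{2,2/\epsilon\}$. Choose levels $d_0<d_1<\cdots<d_J$, depending only on $J$, such that (\ref{e:first}) and (\ref{e:second}) hold at level $d_{t+1}$ with $\Lambda=\Lambda_{d_t}$. The values $\Lambda_{d_t}$ lie in $[1,n]$, so some $t$ satisfies $\Lambda_{d_t}\le n^{1/J}\Lambda_{d_{t+1}}$.

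Apply both inequalities to an optimal functional of level $d_{t+1}$. Then $\lambda=\Lambda_{d_{t+1}}$ and $\Lambda\le n^{1/J}\lambda$, which gives
\begin{align*}
\lambda&\le Cn^{2/J}\max\big\{(n\omega)^{1/4},\ k^{1/3}\omega^{1/6}\big\}=Cn^{2/J}(n\omega)^{1/4},\\
\lambda&\le Cn^{2/J}\max\big\{n^{1/4},\ n^{1/5}k^{1/10},\ k^{1/3}\big\}=Cn^{2/J}n^{1/5}k^{1/10}.
\end{align*}
Finally, $\Lambda_{d_J}\le\lambda$ and $(n\omega)^{1/4}\le2\max\{n^{1/4},n^{1/2}k^{-3/8}\}$. This proves the theorem with $d=d_J$.

\section{Lower Bound}\label{s:lower}
In this section, we prove Theorem \ref{t:lower}. A relaxation with a small gap certifies that a Gaussian data matrix has no good sparse component. We smooth this certificate into a polynomial of low degree, and then evaluate it on data that do have such a component.

Approximating semidefinite factors by squares of polynomials is the strategy of \cite{LRS}. The link between SDP certificates and low-degree tests was put forward in \cite{HKPRSS}. Let $\alpha=\gap(K)$. We may assume $\alpha\le n$.

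\subsection{Factorization}
We use the factorization of \cite{GPT}, rescaled in the spirit of \cite{BDP}.

\begin{lemma}\label{l:factor}
There are matrices $P(A)$ and $Q(x)$ of size $r'\le r+1$, with $P$ Borel measurable, such that for all $x\in{\cal X}$ and all $A\succeq0$ with $\OPT(A)\le1$,
\[
\alpha-x^TAx=\Tr P(A)Q(x),\qquad 0\preceq P(A)\preceq I,\qquad Q(x)\succeq0,\quad\Tr Q(x)\le\alpha r' .
\]
\end{lemma}

\begin{proof}
Restrict the lift to the sum of the ranges of its feasible matrices, so that it is strictly feasible. By SDP duality, $\alpha-\Tr(A\pi(Z))$ agrees on ${\cal L}$ with $\Tr(P'Z)+b$ for some $P'\succeq0$ and $b\ge0$. Choose a feasible preimage $Z(x)$ of $xx^T$ and put $Q(x)={\rm diag}(Z(x),1)$. The identity then holds with $P={\rm diag}(P',b)$, which belongs to
\[
{\cal P}=\{P\succeq0:\ \Tr PQ(x)\le\alpha\ \mbox{ for all }x\in{\cal X}\}.
\]
Compress all matrices to the sum of the ranges of the $Q(x)$, which makes ${\cal P}$ compact. Then compress to the sum of the ranges of the elements of ${\cal P}$, so that ${\cal P}$ contains a positive definite matrix.

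After a change of basis, $I$ maximizes the determinant on ${\cal P}$. Then $\Tr Q(x)\le\alpha$, and first-order optimality gives $\Tr P\le r'$ on ${\cal P}$. The admissible pairs $(A,P)$ form a compact set, so the lexicographically smallest $P$ is a Borel function of $A$. Finally, divide $P$ by $r'$ and multiply $Q$ by $r'$.
\end{proof}

\subsection{A Smoothing Lemma}
Let $V$ be a $k\times n$ matrix of independent standard normal entries, and let $\|\cdot\|_p$ be the $L^p$ norm under its law. With $V'$ an independent copy, define
\[
U_tf(V)=\E_{V'}f\big(tV+\sqrt{1-t^2}\,V'\big).
\]
This operator multiplies Hermite polynomials of degree $j$ by $t^j$. It contracts every $L^p$ norm and preserves the semidefinite order. Nelson's inequality \cite{Nel} states that $\|U_tf\|_q\le\|f\|_p$ when $1<p\le q$ and $t^2\le(p-1)/(q-1)$.

\begin{lemma}\label{l:smooth}
Let $P(V)$ be measurable, of size $r'$, with $0\preceq P\preceq I$. Let $J\ge1$ be an integer and $t^2=1/(96J)$. There is a matrix polynomial $S(V)$ of degree at most $4J^2$, positive semidefinite for every $V$, such that each entry of $U_tP-S$ has $L^4$ norm at most $5r'4^{-J}$.
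\end{lemma}

\begin{proof}
Put $\rho=2^{-1/J}$ and $U=U_{\rho^2}$. Starting from $P_0=P$, define
\[
N_j=UP_j,\qquad P_{j+1}=4N_j(I-N_j).
\]
All these matrices lie between $0$ and $I$. Iterating $N_j=N_j^2+P_{j+1}/4$ gives
\begin{equation}\label{e:squares}
U_{1/4}P=\sum_{j<J}4^{-j}\,U^{J-1-j}(N_j^2)+4^{-J}P_J .
\end{equation}

Write $N_j=\hat N_j+E_j$, where $\hat N_j$ is the Hermite truncation at degree $2J^2$. Then $E_j$ is obtained by applying $U_\rho$ to the part of $U_\rho P_j$ of degree above $2J^2$. By Nelson's inequality with $q=2+1/J\le1+\rho^{-2}$, its entries have $L^q$ norm at most $\rho^{2J^2}=4^{-J}$. So the entries of
\[
N_j^2-\hat N_j^2=N_jE_j+E_jN_j-E_j^2
\]
have $L^{q/2}$ norm at most $3r'4^{-J}$.

In (\ref{e:squares}), replace each $N_j^2$ by $\hat N_j^2$ and drop the last term. The result is a positive semidefinite matrix polynomial of degree at most $4J^2$, with entrywise error at most $5r'4^{-J}$ in $L^{q/2}$. Now apply $U_\sigma$ with $\sigma^2=1/(6J)$. This is a contraction from $L^{q/2}$ to $L^4$, and $\sigma/4=t$.
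\end{proof}

\subsection{A Hidden Component}
We plant a sparse component without changing the covariance of any column of $V$. The construction is of the hidden-direction type studied in \cite{DKS,MW}.

\begin{lemma}\label{l:plant}
For every integer $D\ge1$ there is a law on $k\times n$ matrices, with expectation $\E_*$, such that
\[
\E_*\OPT(V^TV)\ge\frac{k\mu}{8\sqrt D},
\]
and $|\E_*\Theta|\le2\|\Theta\|_2$ for every polynomial $\Theta$ of degree at most $2D$.
\end{lemma}

\begin{proof}
Let $\beta=\mu/(2\sqrt D)$ and $p=k/(2n)$, so that $p\beta\le1/4$. Let $s$ equal $\beta$ with probability $p$, and $-p\beta/(1-p)\ge-1/2$ otherwise. Then $\E s=0$ and $|\E s^j|\le2p\beta^j$ for $j\ge2$. Draw a uniform unit vector $u\in\reals^k$ and independent copies $s_1,\ldots,s_n$ of $s$. Given these, the columns $g_i$ of $V$ are independent, with laws ${\cal N}(0,I+s_iuu^T)$.

Let $m$ count the indices with $s_i=\beta$, and let $S$ consist of the first $\min\{m,k\}$ of them. We have $\OPT(V^TV)\ge\sum_{i\in S}\ip{g_i}{u}^2$. Since $\min\{m,k\}\ge m-m^2/(4k)$ and $\E m^2\le3k^2/4$, the mean of this sum is at least $\beta k/4$. This is the first claim.

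Let $H_\gamma$ denote the orthonormal Hermite polynomials. Given $u$, one column satisfies $\E\exp(\ip{\theta}{g}-\|\theta\|^2/2)=\E\exp(s\ip{\theta}{u}^2/2)$. Comparing coefficients shows that its Hermite moments of odd degree vanish, and that
\[
\sum_{|\gamma|=2j}\E[H_\gamma(g)\,|\,u]\ \E[H_\gamma(g)\,|\,u']=b_j\ip{u}{u'}^{2j},\qquad b_j=\binom{2j}{j}4^{-j}(\E s^j)^2 .
\]
Here $b_0=1$, $b_1=0$, and $b_j\le4p^2\beta^{2j}$ for $j\ge2$.

The columns are independent given $u$. Hence $\sum_{|\gamma|=2l}(\E_*H_\gamma(V))^2$ is $\E\ip{u}{u'}^{2l}$ times the coefficient of $\xi^l$ in $(\sum_jb_j\xi^j)^n$, where $u'$ is an independent copy of $u$. For $l\le D$, we have $\E\ip{u}{u'}^{2l}\le(2D/k)^l$. Also $2D\beta^2/k=\mu^2/(2k)\le1/2$. It follows that
\[
\sum_{|\gamma|\le2D}(\E_*H_\gamma(V))^2\le\exp\Big(4np^2\sum_{j\ge2}\Big(\frac{\mu^2}{2k}\Big)^j\Big)\le\exp\Big(\frac{\mu^4}{2n}\Big)\le2 .
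\]
The second claim follows by expanding $\Theta$ in the $H_\gamma$ and applying Cauchy--Schwarz.
\end{proof}

\subsection{Application to Sparse PCA}
We now complete the proof of Theorem \ref{t:lower}. Let $J=\lceil C_0\log(nr)\rceil$, for a large absolute constant $C_0$, and put
\[
a=\big(2\sqrt k+\sqrt{2k\log n+32J}\big)^2\le CkJ,\qquad \Omega=\{V:\ \OPT(V^TV)\le a\}.
\]
A $k\times k$ Gaussian matrix has norm above $2\sqrt k+\tau$ with probability at most $e^{-\tau^2/2}$. By a union bound, the complement $\Omega^c$ has probability at most $e^{-16J}$.

Let $\bar P(V)$ equal $P(V^TV/a)$ on $\Omega$ and zero elsewhere, with $P$ from Lemma \ref{l:factor}. Let $t$ and $S$ be given by Lemma \ref{l:smooth} for $\bar P$. For $x\in{\cal X}$, define the polynomial
\[
e_x(V)=\alpha a-(1-t^2)k-t^2\|Vx\|^2-a\Tr S(V)Q(x),
\]
of degree at most $4J^2$. Its first three terms equal $U_t(\alpha a-\|Vx\|^2)$, so
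\[
e_x=a\Tr\big((U_t\bar P-S)Q(x)\big)+U_t\big((\alpha a-\|Vx\|^2){\bf 1}_{\Omega^c}\big).
\]
We bound the first term by Lemmas \ref{l:factor} and \ref{l:smooth}, and the second by H\"older's inequality. This gives
\[
\|e_x\|_4\le\delta:=C\alpha a\,r^34^{-J}\qquad\mbox{for all }x\in{\cal X}.
\]

Next we control all $x$ at once. The $e_x$ form a bounded family that spans a space of dimension $N\le1+n^2+(r+1)^2$. Choose among them a basis $e_1,\ldots,e_N$ whose determinant, in absolute value, is at least half the supremum over all such choices. By Cramer's rule, every $e_x$ has coefficients at most $2$ in magnitude in this basis. Therefore
\[
e_x^2\le\Theta:=4N\sum_{l=1}^Ne_l^2\quad\mbox{for all $x$ and $V$},\qquad \|\Theta\|_2\le4N^2\delta^2\le\frac12,
\]
provided $C_0$ is large enough.

Since $\Tr S(V)Q(x)\ge0$, we have $t^2\|Vx\|^2\le\alpha a-e_x(V)$. Maximizing over $x$ gives
\[
t^2\OPT(V^TV)\le\alpha a+\sqrt{\Theta(V)}\qquad\mbox{for every matrix }V .
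\]
The polynomial $\Theta$ has degree at most $8J^2$. Take expectations under the law of Lemma \ref{l:plant} with $D=4J^2$. Then $\E_*\Theta\le1$, and
\[
\frac1{96J}\cdot\frac{k\mu}{16J}\le\alpha a+1\le C\alpha kJ .
\]
Hence $\alpha\ge c\mu/J^3$, which proves Theorem \ref{t:lower}.

\end{document}
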